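# Towards Worst-case Stream Monitoring: The Price of a Budget in Iterative Keyword Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keyword monitors, such as ATM of Li, Wang and Chang, cut a stream into iterations. In each iteration they track at most $M$ keywords, chosen from earlier tweets, under a budget on deliveries. We ask how close such a monitor can come to the best keywords of each iteration on an arbitrary stream of $N$ tweets. In our model, the budget is a fixed fraction $b\le 1/5$ of the iteration, excess deliveries are thinned proportionally, and iterations have at least polylogarithmic length. The vocabulary has $n\ge 2M$ keywords, and $n$ and $N$ are sufficiently large.

For $M\ge 1+\frac12\log_2\log_2N$, we prove that the minimax regret is $\Theta(\min\{1,\sqrt{n/\log N}\})$. For every fixed $M$, it is $\min\{1,\sqrt{n/\log N},\,n^M/\log N\}$ up to a factor $O(\log\log N)$. Without a budget, the known dependence on $n$ is only doubly logarithmic. Our lower bounds allow unlimited memory, unlimited computation and adaptive iteration lengths. The square-root rate is attained by optimizing on the previous iteration alone.

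## 1. INTRODUCTION

Many applications follow a topic in a social stream by tracking keywords. Li, Wang and Chang [6] automate this task with ATM. Each iteration of ATM selects keywords on recent tweets and tracks them on the following ones. The selection obeys a *cardinality constraint* of $M$ keywords and a *budget constraint* on their total volume.

ATM assumes that consecutive iterations resemble each other, and [6] leaves the automatic choice of the iteration length open. Two improvements suggest themselves.

- *Longer memory*: the selector could learn from the entire past.
- *Adaptive iterations*: the monitor could choose each length from what it has observed.

To find how much they can gain, we drop all assumptions on the stream and measure *regret*. This is the average gap between the target tweets obtained by the best keywords of an iteration and those obtained by the monitor, as a fraction of the budget.

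Without a budget, this is the *selective learning* problem of Qiao and Valiant [10]. For $Q$ candidate keyword sets, they achieve regret $O((\log\log Q+\log\log N)/\log N)$, and they prove that this requires looking back beyond one iteration. We show that a budget changes both the rate and the value of memory.

**Monitoring Model** Sec. 3 states the model. An iteration of $l$ tweets has budget $bl$, where $N^{-1/10}\le b\le1/5$, and a keyword set that exceeds it is thinned proportionally. We write $s=\lfloor\log_2N\rfloor$, take $N$ sufficiently large, and require $l\ge s^5/b^2$. All our results use these conventions.

**Iteration Length** Our first contribution, in Sec. 4, is a guarantee for a small modification of ATM. It draws one iteration length at random and tracks the keywords that were best, after thinning, in the previous iteration. For fixed $b$, its regret is $O(\sqrt{n/s})$ for every $M$. For fixed $b$ and $M$, a second monitor achieves $O(n^M\log s/s)$.

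**Hard Streams** Our main contribution, in Sec. 5, is a lower bound against all monitors. For fixed $b$ and $n\ge\max\{2M,2^{14}\}$, we obtain the following rates.

| Cardinality | Stream length | Minimax regret |
|---|---|---|
| any $M$ | $s\le n$ | $\Theta(1)$ |
| $M\ge1+\frac12\log_2s$ | $s\ge n$ | $\Theta(\sqrt{n/s})$ |
| fixed $M$ | $n\le s\le n^{2M-1}$ | $\Theta(\sqrt{n/s})$ |
| fixed $M$ | $s\ge n^{2M-1}$ | $\Omega(n^M/s)$ and $O(n^M\log s/s)$ |

In the first three rows, longer memory and adaptive iterations together gain only a constant factor. In the last row, the regret is linear in the number of candidate sets, rather than doubly logarithmic.

The obstacle persists for short tweets. Suppose tweets have at most $L$ keywords, $M\ge16+\frac12\log_2s$, and $n\ge M+L/b$. Then the minimax regret is $\min\{1,\sqrt{L/(bs)}\}$ up to a factor $O(\sqrt{\log(Ms/b)})$. In particular, it stays bounded away from zero until the stream has $2^{\Omega(L/b)}$ tweets.

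## 2. RELATED WORK

Three lines of work bear on our problem.

**Keyword selection** on a known corpus is maximum coverage with two linear constraints [6]. It admits a $(1-1/e-\epsilon)$-approximation [5], and $1-1/e$ cannot be beaten by a constant unless P = NP [4]. That barrier is computational. Ours comes from not knowing the next iteration, so it applies to exact selectors too.

**Selective prediction** starts with Drucker [3], who predicts the mean of an arbitrary sequence over a window of random scale. Qiao and Valiant [9] prove his rate optimal with a martingale over scales. They also obtain regret $O(\sqrt{Q/\log N})$ for choosing among $Q$ models. In [10], they improve this to the doubly logarithmic bound above and prove two lower bounds, each capped at a constant:

- $\Omega(\log Q/\log N)$ for non-adaptive learners that look back only one window length;
- $\Omega(\log\log Q/\log N)$ with unlimited memory, if the window is non-adaptive or $Q\ge N^{\omega(\log\log N)}$.

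Liu and Qiao [7] restrict the times at which predictions may start. None of these settings has a budget. We borrow random scales and telescoping potentials from [3, 9, 10], the algorithm of Theorem 4.2 from [10], and the use of a martingale over scales from [9]. Telescoping an entropy also appears in Tao's entropy decrement argument [11].

**Online learning with constraints** treats budgets over a prescribed horizon; see [1] for recent work. Mannor, Tsitsiklis and Yu [8] show that the best constrained reward in hindsight can be unattainable there. Our monitor chooses the windows on which it is judged, so its regret does vanish. A lower bound must therefore defeat all window lengths at once.

We are not aware of an earlier selective learning lower bound that is polynomial in the number of models and holds for all learners.

## 3. OVERVIEW

**Streams** A stream has $N$ tweets over a vocabulary $K$ of size $n$. Each tweet contains at most $L\le n$ keywords and is marked by a classifier as a target or a non-target. As in [6], the classifier may use features other than keywords. We take $L=n$ unless stated otherwise.

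A *window* $W$ is a run of $l$ consecutive tweets. For $S\subseteq K$, let $U_W(S)$ count the target tweets of $W$ that contain a keyword of $S$. Let $P_W(S)$ be the sum, over $k\in S$, of the number of tweets of $W$ containing $k$. These are the usefulness and the cost of [6]. We divide them by the budget:

$$u_W(S)=\frac{U_W(S)}{bl},\qquad p_W(S)=\frac{P_W(S)}{bl}.$$

**Yield** Keywords chosen on past tweets may exceed the next budget, so the model needs an overflow rule. We keep each matching tweet, with all its deliveries, with probability $1/\max\{1,p_W(S)\}$. The expected cost is then within budget. The expected number of targets kept, per unit of budget, is the *yield*

$$y_W(S)=y(u_W(S),p_W(S)),\qquad y(u,p)=\frac{u}{\max\{1,p\}}.$$

For a set within budget, this is the objective of [6], rescaled. Since $0\le u\le p$, yields lie in $[0,1]$.

LEMMA 3.1. *If $0\le u\le p$ and $0\le u'\le p'$, then $|y(u,p)-y(u',p')|$ is at most $|u-u'|+|p-p'|$. It is also at most $2|\sqrt u-\sqrt{u'}|+2|\sqrt p-\sqrt{p'}|$.*

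PROOF. The domain is convex, $y$ is continuous, and both partial derivatives have magnitude at most 1 off the line $p=1$. This gives the first bound. For the second, apply the first to $\sqrt{y(u,p)}=y(\sqrt u,\sqrt p)$ and use $y\le1$. □

**Problem Abstraction** A *monitor* partitions the stream into iterations $W_1,W_2,\dots$, each of length at least $l_0=s^5/b^2$. Just before $W_i$ begins, it chooses $|W_i|$ and a set $S_i$ of at most $M$ keywords. It may use the parameters, all earlier tweets with their marks, and randomness. Let $V_W=\max_{|S|\le M}y_W(S)$.

**Continuous Monitoring Problem** *Determine*

$$\mathrm{Reg}^*=\inf_{\text{monitor}}\ \sup_{\text{stream}}\ \mathbb E\Big[\frac1N\sum_i|W_i|\,\big(V_{W_i}-y_{W_i}(S_i)\big)\Big].$$

The stream is fixed in advance. We assume throughout that $N^{-1/10}\le b\le1/5$ and that $N$ exceeds an absolute constant. We write $Q$ for the number of sets of at most $M$ keywords. Hidden constants are absolute unless a parameter is called fixed.

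## 4. ITERATION LENGTH PROBLEM

### 4.1 Motivation

Any one iteration length can fail, because the stream may change at exactly that pace. However, merging two dissimilar windows increases entropy, and the entropy of a tweet is bounded. Consecutive windows must therefore be similar at most scales, which suggests a random scale.

Let $\mathcal J$ be the set of integers in $[s/3,s/2]$. For $j\in\mathcal J$, we have $l_0\le2^j\le\sqrt N$. For the analysis, we close the stream into a cycle. If $\Phi$ is a function of windows, $\bar\Phi_j$ denotes its average over the $N$ cyclic windows of length $2^j$.

### 4.2 Monitoring Algorithms

**Algorithm 1** RandomScaleATM()

```
draw j uniformly from 𝒥 and set l = 2^j;
track nothing in a first iteration of uniformly random length in [l, 2l);
for each later iteration (of length l; the last absorbs the remainder) do
    track a set of at most M keywords with maximum yield on the last l tweets;
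end for
```

THEOREM 4.1. *On every stream, Alg. 1 has expected regret $O(\sqrt{H/(bs)})$, where $H=L\ln(e\cdot\min\{n/L,\,Ms/b\})$. In particular, $\mathrm{Reg}^*=O(\sqrt{n/(bs)})$.*

PROOF. For consecutive windows $W,W'$ of length $l$, let $\Delta=\max_{|S|\le M}|y_W(S)-y_{W'}(S)|$. A set that is best on $W$ loses at most $2\Delta$ on $W'$. Given $j$, each window of length $l$ is an interior iteration with probability at most $1/l$. The first and last iterations contribute $O(N^{-1/2})$. It thus suffices to bound the average of $\Delta$ over $j\in\mathcal J$ and all cyclic positions.

First, we bound it in terms of $n$. The *type* of a tweet is its keyword set together with its mark. Let the vector $v_W$ list the fraction of $W$ of each type, followed by the fraction of $W$ containing each keyword. Put

$$E(W)=-\sum_iv_W(i)\ln v_W(i).$$

There are at most $2(en/L)^L$ types, and the $n$ keyword fractions sum to at most $L$. Hence $0\le E(W)\le\ln2+2L\ln(en/L)$.

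Let $\delta=\|\sqrt{v_W}-\sqrt{v_{W'}}\|_2$, with square roots taken entrywise. Both $bu_W(S)$ and $bp_W(S)$ are sums of entries of $v_W$. The triangle inequality and Lemma 3.1 give $\Delta\le4\delta/\sqrt b$. For $x,x'\ge0$, not both zero,

$$x\ln x+x'\ln x'-(x+x')\ln\frac{x+x'}2\ \ge\ \frac{(x-x')^2}{2(x+x')}\ \ge\ \frac{(\sqrt x-\sqrt{x'})^2}2.$$

Thus $\delta^2\le2\big(2E(W\cup W')-E(W)-E(W')\big)$, whose average over positions is $4(\bar E_{j+1}-\bar E_j)$. This telescopes over $\mathcal J$. By Cauchy–Schwarz, the average of $\Delta$ is $O(\sqrt{L\ln(en/L)/(bs)})$.

Second, we remove the dependence on $n$. For the analysis only, hash the keywords independently into $n'=\lceil M^2Ls/b\rceil$ buckets. Fix $W,W'$ and a set $S$ attaining $\Delta$. Two keywords of $S$ collide with probability at most $M^2/n'$. For each tweet, the expected number of collisions between a keyword of $S$ and a different keyword of the tweet is at most $ML/n'$.

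By Lemma 3.1, hashing changes the yield of $S$ on either window by at most $M^2/n'+2ML/(bn')\le3/s$ in expectation. So $\Delta$ exceeds its expected hashed counterpart by at most $6/s$. Applying the first bound to the hashed stream completes the proof. □

**Sampling** Alg. 1 does not need the whole previous iteration. By Lemma 3.1, Hoeffding's inequality and a union bound, using $m$ uniform samples of it adds $O((M/b)\sqrt{\ln(2Q)/m})$ to the regret.

**Few Candidate Sets** When $Q$ is small, we use the hybrid exponential weights algorithm of [10]. Its analysis there relies on rewards being linear in the window. Yield is not linear, so we add one correcting potential for each candidate set.

THEOREM 4.2. $\mathrm{Reg}^*=O\big(Q(M/b)^2\log s/s\big)$.

PROOF. Let $\Psi(u,p)=(p-1)_++(u^2+p^2)/2$, which is convex. We claim that $y+\Psi$ is also convex on $0\le u\le p$. Put $w(p)=p-1$ for $p\le1$ and $w(p)=1-1/p$ for $p\ge1$. Then

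$$y+\Psi=u+\max\{0,(p-u)w(p)\}+(u^2+p^2)/2.$$

The function $(p-u)w(p)$ is continuously differentiable. Off $p=1$, its Hessian has nonnegative diagonal entries and off-diagonal entries of magnitude at most 1. Adding $(u^2+p^2)/2$ makes it convex, and the claim follows.

Let $r=2^\rho$ be the least power of two with $r\ge s^2$. Draw $l$ as in Alg. 1. After a first iteration of uniformly random length in $[rl,2rl)$, form groups of $r$ iterations of length $l$. Leave a final iteration of length in $[rl,2rl)$.

In each group, run exponential weights afresh over the $Q$ sets, with yields as rewards. Its expected average reward is within $\sqrt{\ln Q/(2r)}$ of that of every fixed set [2, Theorem 2.2].

Consider a group $Z=W_1\cup\dots\cup W_r$, and write $\Psi_W(S)=\Psi(u_W(S),p_W(S))$. By the claim, every $S$ satisfies

$$y_Z(S)-\frac1r\sum_iy_{W_i}(S)\le\frac1r\sum_i\Psi_{W_i}(S)-\Psi_Z(S).$$

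The right side is nonnegative for every $S$. Apply the inequality to a set attaining $V_Z$, and put $\Phi(W)=V_W+\sum_{|S|\le M}\Psi_W(S)$. The expected regret on the group is at most

$$\frac1r\sum_i\Phi(W_i)-\Phi(Z)+\frac{\sqrt{\ln Q}}s.$$

Averaging over cyclic positions gives $\bar\Phi_j-\bar\Phi_{j+\rho}+\sqrt{\ln Q}/s$. Since $0\le\Phi\le1+2Q(M/b)^2$, the differences sum to $O(\rho Q(M/b)^2)$ over $\mathcal J$. The two end iterations contribute $O(s^2/\sqrt N)$. □

## 5. HARD STREAM PROBLEM

### 5.1 Motivation

We build a stream in which a good keyword set must fill the budget accurately. Underspending forgoes targets, and overspending thins out a valuable *core*. The best set combines the core, one *main* keyword of moderate volume, and small *fillers* that use up the rest. To choose the fillers, the monitor must predict the volume of the main keyword.

A bounded volume can fluctuate by $\epsilon$ on only about $1/\epsilon^2$ scales. We therefore let main keywords take turns across scales. On scales coarser than its turn, a keyword is too expensive. On finer scales, it is either absent or too expensive. In this way, $G$ keywords sustain fluctuations of order $\sqrt{G/s}$ on all scales.

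**Challenges** An adaptive monitor could look for a scale at which a fluctuation has stalled. We prevent this by ending a turn as soon as the volume drifts too far. The monitor could also align its iterations with changes in the stream. We prevent this by making changes memoryless.

### 5.2 Stream Construction

**Layouts** Let $G,\Gamma$ be positive integers and $\gamma=2^{-14}/\Gamma$. The *grid* is the set of multiples of $\gamma$ in $[0,1/2)$. A *$(G,\Gamma)$-layout* places three kinds of intervals in $[0,1/b)$:

- a *core* of length $1/4$;
- *main intervals* $I_1,\dots,I_G$ of length 4, which may coincide;
- *fillers*, which may overlap.

Intervals of different kinds are disjoint. The layout uses at most $2^{17}s$ keywords, and each keyword owns some pairwise disjoint intervals. We require the following.

(∗) For every $g\le G$ and every grid point $a$, some set of at most $M$ keywords owns exactly the core, $I_g$, and fillers of total length $a$. These intervals, listed with multiplicity, are pairwise disjoint.

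At time $t$, each $I_g$ has a switch $\omega_g(t)\in\{0,1\}$. To generate tweet $t$, draw an independent uniform point of $[0,1/b)$. The tweet contains every keyword that owns an interval containing the point, where $I_g$ counts only if $\omega_g(t)=1$. It is a target with probability $1$ in the core, $1/8$ in a main interval, $1/16$ in a filler, and $0$ elsewhere.

**Mean Yield** Fix a window $W$ and the switches. Let $X_g$ be the average of $4\omega_g(t)$ over $W$. Let $\tilde y(S)$ be $y$ evaluated at the expectations of $u_W(S)$ and $p_W(S)$. Define

$$F(x,a)=\frac{1/4+x/8+a/16}{\max\{1,\ 1/4+x+a\}}.$$

The set in (∗) has $\tilde y=F(X_g,a)$. For a general set $S$, let $x(S)$ be the sum of $X_g$ over the distinct main indices it owns. Let $a(S)$ be the sum of the lengths of its distinct fillers. Overlaps only reduce usefulness, and repetitions only increase cost. Thus

$$\tilde y(S)\le F(x(S),a(S))\ \text{ if $S$ owns the core},\qquad \tilde y(S)\le1/8\ \text{ otherwise}.\tag{1}$$

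LEMMA 5.1. *For $x,a\ge0$, the following hold.*

*(a) $F(x,a)\le3/10$ if $x=0$ or $x\ge1$.*

*(b) $F(x,1/8)\ge39/128$ if $3/8\le x\le5/8$.*

*(c) For $x\le4$, the function $F(x,\cdot)$ increases up to $3/4-x$ and decreases after it. On $[0,1/2]$, its slope has magnitude at least $1/100$.*

PROOF. Before $3/4-x$, the slope is $1/16$. After it,

$$F(x,a)=\frac1{16}+\frac{15/64+x/16}{1/4+x+a}.$$

For $x\le4$ and $a\le1/2$, this has slope at most $-(15/64)/(19/4)^2<-1/100$, proving (c). In particular, $F(0,a)\le F(0,3/4)=19/64$. For $x\ge1$, the numerator of $F$ is at most $\frac3{10}(1/4+x+a)$. This proves (a). In (b), the denominator is 1. □

**Switches** Fix a step size $\epsilon\in[1/(32\Gamma),1/32]$ and a step probability $\lambda\in(0,1]$. Note that $\gamma\le\epsilon/512$. Each *level* $i=1,\dots,s$ has two random registers.

- The *step register* $\sigma_i$ equals $+1$ or $-1$ with probability $\lambda/2$ each, and 0 otherwise.
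- The *coin register* holds a uniform $\xi_i\in[0,4]$ and an independent $d_i\ge1$ with $\Pr[d_i=d]=2^{-d}$.

Level 0 has only a coin register. All registers are drawn independently at time 0. At every later time, each register of level $i$ is independently redrawn with probability $R^{-i}$, where $R=2^{20}$. Alg. 2 computes the switches at time $t$ from the registers at time $t$. It defines $\omega_g$ for all $g\ge1$, and the stream uses the first $G$.

**Algorithm 2** Switches()

```
set every ω_g = 1;  g = 1;  x = 1/2;
for i = s down to 1 do
    if |x − 1/2| ≥ 1/32 then                    // the turn of g ends
        ω_g = 1[ξ_i < x];  g = g + d_i;  x = 1/2;
    end if
    x = x + ε σ_i;  g_i = g;  x_i = x;
end for
ω_g = 1[ξ_0 < x];
```

We always have $x_i\in[7/16,9/16]$, and $g_s\le\dots\le g_1$.

LEMMA 5.2. *Draw the registers independently, and let $1\le j\le s$.*

*(a) The index $g_j$ and the switches $\omega_g$ with $g<g_j$ are determined by the registers of levels $\ge j$ other than $\sigma_j$.*

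*(b) Given the registers of levels $\ge j$, the mean of $4\omega_g$ is $x_j$ for $g=g_j$, and at least 2 for $g>g_j$.*

*(c) $\Pr[g_1>G]\le2^{11}s\lambda\epsilon^2/G$.*

PROOF. Part (a) is immediate from Alg. 2.

For (b), $x$ is a martingale until the turn of $g_j$ or the loop ends. At that point, $\omega_{g_j}$ is set to 1 with probability $x/4$. A later switch stays at 1 unless its index gets a turn. The jumps that are used are independent geometric variables, and their partial sums hit any given positive integer with probability at most $1/2$.

For (c), add the current value of $(x-1/2)^2$ to its values at the ends of all earlier turns. Each level raises the expectation of this sum by $\lambda\epsilon^2$, and each ended turn contributes at least $2^{-10}$. So at most $2^{10}s\lambda\epsilon^2$ turns end in expectation. Each advances $g$ by a fresh jump of mean 2. Apply Markov's inequality to $g_1-1$. □

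### 5.3 Regret Analysis

**One Iteration** Fix a deterministic monitor. Suppose it chooses a window $W$ of length $l$ and a set $S$ after time $\tau$. We condition on all registers and tweets up to $\tau$. Define $j$ by $R^j\le l<R^{j+1}$. For large $N$, we have $1\le j\le s$.

Call the registers of levels $\ge j$ *upper* and the others *lower*. Let $h$ be the value of $g_j$ at time $\tau$, and put

$$\Lambda=\max_{|S'|\le M}\tilde y(S')-\tilde y(S)\ \ge0.$$

The probability that no upper register is redrawn in $W$ is at least

$$\prod_{i\ge j}(1-R^{-i})^{2l}\ \ge\ e^{-5R}=:\kappa.\tag{2}$$

LEMMA 5.3. *There is an absolute constant $c>0$ such that $\mathbb E[\Lambda]\ge c\lambda\epsilon$ for every history with $h\le G$.*

PROOF. Split $W$ into two parts of length $\lfloor l/3\rfloor$, followed by the rest. Let $\mathcal A$ be the event that exactly one upper redraw occurs in $W$, and that it redraws $\sigma_j$ during the second part. By Eq. 2,

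$$\Pr[\mathcal A]\ge\lfloor l/3\rfloor R^{-j}\kappa\ge\kappa/4.$$

Since $\Lambda\ge0$, we may condition on $\mathcal A$. By Lemma 5.2(a), $g_j=h$ throughout $W$, and each $\omega_g$ with $g<h$ keeps its value from time $\tau$.

First, we show that the lower registers average out. Let $\phi(q)$ be the probability that some lower register is not redrawn in $q$ consecutive steps. Then

$$\sum_{q\ge1}\phi(q)\le2\sum_{i<j}R^i\le3l/R.\tag{3}$$

Fix an index $g$ and the upper registers throughout $W$. Let $e_t$ be $4\omega_g(t)$ minus its mean under the upper registers of time $t$ and freshly drawn lower registers. Take $t<t'$ in $W$. If every lower register is redrawn in $(t,t']$, then $e_{t'}$ has mean zero given $e_t$. Hence $\mathbb E[e_te_{t'}]\le16\phi(t'-t)$, and

$$\mathbb E\Big[\Big(\frac1l\sum_{t\in W}e_t\Big)^2\Big]\le\frac{16}l+\frac{96}R\le\frac{112}R.$$

The average of $e_t$ therefore exceeds $1/16$ in magnitude with probability below $0.03$. By Lemma 5.2(b),

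$$\Pr\big[X_h\in[3/8,5/8]\big]\ge0.97,\qquad\Pr[X_g\ge1]\ge0.97\ \text{ for each }g>h.\tag{4}$$

Second, we consider three cases. Which case holds is determined by the history.

*Case 1: $S$ lacks the core, or lacks $I_h$, or owns some $I_g$ with $g>h$, or owns some $I_g$ with $g<h$ that is switched on.* Apply Eq. 4 to $h$, and to one index $g>h$ owned by $S$ if there is any. With probability at least $0.94$, we have $X_h\in[3/8,5/8]$, and also $S$ lacks the core, or $x(S)=0$, or $x(S)\ge1$. Then Eq. 1, (∗) and Lemma 5.1(a, b) give $\Lambda\ge39/128-3/10>0$.

Outside Case 1, we have $x(S)=X_h$. So $\tilde y(S)\le F(X_h,a)$, where $a=a(S)$ is already fixed.

*Case 2: Case 1 fails and $a\notin[1/16,7/16]$.* With probability at least $0.97$, the peak $3/4-X_h$ lies in $[1/8,3/8]$. Replace $a$ by the nearer of the grid points $1/8$ and $3/8$. By (∗) and Lemma 5.1(c), $\Lambda\ge1/1600$.

*Case 3: Case 1 fails and $a\in[1/16,7/16]$.* Let $z=|X_h+a-3/4|$, so that $z\le4$. We can move $a$ toward the peak by $\min\{z,1/16\}\ge z/64$ without leaving $[0,1/2]$. Stopping at a grid point shortens this move by at most $\gamma$. By (∗), Lemma 5.1(c) and $\Lambda\ge0$, every outcome satisfies

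$$\Lambda\ge\frac{z/64-\gamma}{100}.\tag{5}$$

Let $\mathcal B$ be the event that every lower register is redrawn in the first part of $W$. It is independent of $\mathcal A$. Since $\phi$ is nonincreasing, Eq. 3 gives $\Pr[\mathcal B]\ge1-12/R\ge1/2$.

Condition on any redraw times satisfying $\mathcal A$ and $\mathcal B$, and let $\sigma$ be the new value of $\sigma_j$. Before this redraw, $\omega_h(t)$ is independent of $\sigma$. From this redraw on, the lower registers at any one time have exactly their product distribution, so Lemma 5.2(b) applies. Thus

$$\mathbb E[X_h\mid\sigma]=\mu+\beta\epsilon\sigma,$$

where $\mu$ and $\beta\ge1/3$ do not depend on $\sigma$. Jensen's inequality and the triangle inequality give $\mathbb E[z\mid\sigma\ne0]\ge\epsilon/3$. By Eq. 5 and $\gamma\le\epsilon/512$, we obtain $\mathbb E[\Lambda\mid\sigma\ne0]\ge\epsilon/40000$. Finally, $\Pr[\sigma\ne0]=\lambda$. □

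**Actual Yield** Given the history and all switches, the tweets of $W$ are independent. Consider any set determined by this information. The layout has $O(s)$ keywords, so $u_W$ and $p_W$ deviate from their means by $O(s/(b\sqrt l))=O(s^{-3/2})$ in expectation. Applying Lemma 3.1 to $S$ and to a maximizer of $\tilde y$ gives

$$\mathbb E[V_W-y_W(S)]\ge\mathbb E[\Lambda]-O(s^{-3/2}).\tag{6}$$

**All Iterations** It remains to show that the monitor cannot spend most of the stream in iterations with $h>G$.

THEOREM 5.4. *If a $(G,\Gamma)$-layout exists whose tweets have at most $L$ keywords, then*

$$\mathrm{Reg}^*=\Omega\big(\min\{1,\ \sqrt{G/s},\ G\Gamma/s\}\big).$$

PROOF. Put $\epsilon_0=1/(32\Gamma)$ and $\epsilon_1=\sqrt{2^{-12}\kappa G/s}$. If $\epsilon_1\ge\epsilon_0$, take $\lambda=1$ and $\epsilon=\min\{\epsilon_1,1/32\}$. Otherwise, take $\epsilon=\epsilon_0$ and $\lambda=\epsilon_1^2/\epsilon_0^2$. In both cases, $\lambda\epsilon$ is at least a constant times the stated minimum. Also $\lambda\epsilon^2\le\epsilon_1^2$, so Lemma 5.2(c) gives $\Pr[g_1>G]\le\kappa/2$ at each fixed time.

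Fix a deterministic monitor, and let $N'$ be the total length of its iterations that start with $h>G$. By Eq. 2, each such iteration has conditional probability at least $\kappa$ of satisfying $g_1\ge g_j>G$ throughout. Hence $\kappa\,\mathbb E[N']\le\kappa N/2$.

The other iterations thus have expected total length at least $N/2$. By Lemma 5.3 and Eq. 6, the expected regret is at least $c\lambda\epsilon/2-O(s^{-3/2})$. The error term is negligible because $\lambda\epsilon=\Omega(1/s)$.

The random stream does not depend on the monitor. By averaging, every randomized monitor suffers this expected regret on some fixed stream. □

### 5.4 Optimal Rates

THEOREM 5.5. *Let $L=n\ge\max\{2M,2^{14}\}$ and $D=1+\lfloor n/(2M)\rfloor$. Then*

$$\mathrm{Reg}^*=\Omega\big(\min\{1,\ \sqrt{n/s},\ nD^{M-1}/s\}\big).$$

*For fixed $b$, all four rates in the table of Sec. 1 follow.*

PROOF. Suppose first that $n\le s$. Take $G=\lfloor n/2^{14}\rfloor$, and let all main intervals coincide. Reserve a filler zone of length $1/2$. For each $g\le G$ and each multiple $a_0$ of $2^{-14}$ in $[0,1/2)$, create one keyword. It owns the core, $I_g$, and the initial segment of length $a_0$ of that zone. This uses $2^{13}G\le n/2$ keywords.

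For $i=1,\dots,M-1$, reserve another zone of length $2^{-14}D^{1-i}$. Create $D-1$ keywords that own its initial segments of lengths $d\cdot2^{-14}D^{-i}$, for $1\le d<D$. This uses at most $n/2$ more keywords.

The total space is below $5\le1/b$. Expanding grid points in base $D$ verifies (∗) with $\Gamma=D^{M-1}$, so Theorem 5.4 applies. If $n>s$, use only the first kind of keyword, with $G=\lfloor s/2^{14}\rfloor$ and $\Gamma=1$. This gives $\Omega(1)$.

For the table, $M\ge1+\frac12\log_2s$ implies $D^{M-1}\ge\sqrt s$, and fixed $M$ implies $nD^{M-1}=\Omega(n^M)$. The upper bounds are Theorems 4.1 and 4.2, together with $\mathrm{Reg}^*\le1$. □

**Short Tweets** The layout above puts many keywords in one tweet. Separating the core and spreading out the main intervals avoids this.

THEOREM 5.6. *Let $L\ge1$, $M\ge16+\frac12\log_2s$ and $n\ge M+L/b$. Then*

$$\Omega\Big(\min\Big\{1,\sqrt{\frac L{bs}}\Big\}\Big)\ \le\ \mathrm{Reg}^*\ \le\ O\Big(\min\Big\{1,\sqrt{\frac{L\log(Ms/b)}{bs}}\Big\}\Big).$$

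PROOF. Give every interval its own keyword. Let $m=13+\lceil\frac12\log_2s\rceil$, and use disjoint fillers of lengths $2^{-2},\dots,2^{-m-1}$. Since $m+2\le M$, property (∗) holds with $\Gamma=2^{m-13}\ge\sqrt s$.

The core and fillers fit in length 1. The remaining space holds $\lfloor(1/b-1)/4\rfloor\ge1/(10b)$ disjoint slots of length 4. Place $G=\min\{s,\lceil L/(10b)\rceil\}$ main intervals in these slots, at most $L$ per slot. Every tweet then has at most $L$ keywords, and the layout uses $G+m+1\le n$ keywords. Apply Theorems 5.4 and 4.1. □

**A Single Iteration** In [10], the learner waits as long as it likes and is judged on just one window. With a budget, this freedom does not help once the vocabulary is logarithmic in $N$.

THEOREM 5.7. *Let $L=n\ge2^{17}s$ and $M\ge1$. Every learner that adaptively chooses one window of length at least $l_0$, and one keyword set for it, has expected regret $\Omega(1)$ on that window for some stream.*

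PROOF. Use the first kind of keyword from Theorem 5.5, with $G=16s$, $\Gamma=1$, $\epsilon=1/32$ and $\lambda=1$. We have $g_1-1\le\sum_{i=1}^sd_i$ and $\mathbb E[(3/2)^{d_i}]=3$. So the probability that $g_1>G$ at any time is at most $(N+1)3^s(3/2)^{-16s}\le1/2$. The chosen window thus has $h\le G$ with probability at least $1/2$. Apply Lemma 5.3 and Eq. 6, and average over streams. □

## 6. CONCLUSION

We studied how far iterative keyword monitoring can be improved on arbitrary streams, under proportional thinning and a polylogarithmic minimum iteration length. First, ATM obtains a worst-case guarantee once it draws its iteration length at random and maximizes yield. Second, for fixed $b$ and in the first three regimes of Sec. 1, memory and adaptivity improve that guarantee by at most a constant factor. Third, for fixed $b$ and $M$ on very long streams, the budget makes the regret linear in the number of candidate sets.

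These results are asymptotic, and our lower-bound constants are far too small for numerical predictions about real streams. We leave open the factor $\log\log N$ in the last regime, the logarithmic factor for short tweets, and the rates under other overflow rules.
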